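# Linear Scalarization on Deep Pareto Fronts: The $n^{1/6}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking by Pareto depth is usually preferred to linear scalarization because weighted sums miss the non-convex parts of a Pareto front. Existing estimates of this loss concern the first front, and suggest that it is modest when the fronts are macroscopically convex. In this paper we determine the loss on the deep fronts, which contain most of the data. For $n$ independent samples from any positive $C^2$ density on the unit square, such a front has $n^{1/2+o(1)}$ points. We prove that at most $n^{1/6+o(1)}$ of them minimize a weighted sum over the front. The exponent is attained whenever some weighted sum is minimized only at interior points of the limiting front, whether or not that front is convex. More generally, for $1\le r\le n^{1/6}$, the number of points that some weighted sum ranks ahead of all points $r$ fronts deeper is then $r^2n^{1/6+o(1)}$.

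## I. Introduction

Many retrieval and detection problems require ranking a database by several criteria at once. In multiple-query retrieval, for example, each item has one dissimilarity per query. *Linear scalarization* ranks the items by a weighted sum of the criteria. The *Pareto front method* returns the non-dominated items first, removes them, and repeats. A point of a front that minimizes some weighted sum over that front is called *supported*. The remaining points are the ones for which the Pareto method is needed.

Hsiao, Calder and Hero [1] distinguish two reasons why a point may be unsupported. The limiting shape of the front may be non-convex, or the random front may have microscopic dents. They prove that separable log-concave densities have convex limiting fronts. They regard the microscopic effect as minor, and infer that Pareto methods add little for such densities. The known results on the first front are consistent with this view: for the uniform density in the plane, asymptotically between $1/2$ and $5/6$ of the first front is supported in expectation [2].

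The first front, however, contains only about $\log n$ points. A typical sample point has depth of order $\sqrt n$, and there the situation is different. Our main result (Theorem 1) shows that the supported fraction of such a front is
$$n^{-1/3+o(1)}.$$
The upper bound holds for every positive $C^2$ density, with no separability or convexity assumption. The lower bound needs only that the limiting front dips below the chord joining its ends. In particular, the exponent is the same for a convex front and for a partly convex one, and it is set by the microscopic non-convexities.

The unsupported points are also missed by a wide margin. For all but a vanishing fraction of the points on the front, every weighted sum prefers some item that lies $n^{1/6-o(1)}$ fronts deeper.

The exponent has a simple interpretation. A front fluctuates by about $n^{-1/3}$ around its limiting curve, and curvature overcomes this fluctuation on stretches of length $n^{-1/6}$. Each convex stretch therefore contributes about one supported point or more. The main work is to show that it contributes only $n^{o(1)}$, although it contains about $n^{1/3}$ points and the model is not exactly solvable.

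Section II reviews related work, and Section III states the results. Section IV develops the properties of Pareto depth that we need. Section V contains the central multiscale estimate, and Section VI completes the proof.

## II. Related work

### A. Pareto fronts and scalarization

The number of Pareto-optimal points missed by scalarization was studied in [2], and for general densities and dimensions in [3]. Both papers treat the first front. The continuum limit of deep fronts is due to Deuschel and Zeitouni [4] in the plane and to Calder, Esedoğlu and Hero [5] in general. Cook and Calder [6] proved convergence rates and semiconvexity estimates. The convexity theorem of [1] concerns this limit. We know of no earlier estimate for the number of supported points on a deep front.

### B. Longest chains

For the uniform density, the longitudinal and transversal fluctuations of longest chains were found in [7] and [8]. The depth profile converges to the Airy process minus a parabola [9]. Groeneboom [10] studied the vertices of the concave majorant of Brownian motion minus a parabola, which have finite density. Together these results suggest our exponent in the uniform case. They do not prove it, because uniform convergence of curves gives no upper bound on the number of vertices of their convex hulls.

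Our estimate at a single scale (Lemma 6) combines known ideas. The comparison with stationary Hammersley processes is from Cator and Pimentel [11]. The use of two stationary processes that are independent on opposite sides of a point is from Balázs, Busani and Seppäläinen [12], who treat a lattice model. The joint law that we need is due to Ferrari and Martin [13]. We add an iteration over scales along stopping times. This handles non-separable densities and isolates a single front.

## III. Supported points of Pareto fronts

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $[0,1]^d$, ordered coordinatewise. Let $h(q)$ be the length of a longest chain of sample points that are $\le q$. The $k$th Pareto front $\mathcal F_k$ consists of the sample points with $h=k$ [1, Proposition 1].

A *weight* is a unit vector with nonnegative entries. For an integer $r\ge0$, define
$$\mathcal S_k(r)=\{p\in\mathcal F_k:\ \text{for some weight }\alpha,\ \ \alpha\cdot p\le\alpha\cdot q\ \text{ for all }q\in\mathcal F_{k+r}\}.$$
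We call such an $\alpha$ a *weight for $p$*. Its defining property is equivalent to
$$h(q)<k+r\quad\text{for all }q\in[0,1]^d\text{ with }\alpha\cdot q<\alpha\cdot p.\tag{1}$$
These sets increase with $r$. The set $\mathcal S_k(0)$ consists of the supported points, which some weighted sum ranks first once the earlier fronts are removed.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-b})$ for every $b$. We begin with an elementary bound that holds in all dimensions.

**Proposition 1.** *Let $d\ge2$ and let $f$ be bounded. Then w.o.p. the fraction of the sample that is supported on its own front is $O(n^{-(d-1)/(d(d+1))})$.*

*Proof.* Each set $\mathcal S_k(0)$ is almost surely in convex position. By [14], $m$ uniform points in the cube are in convex position with probability at most $(Cm^{-2/(d-1)})^m$. The expected number of $m$-subsets of the sample in convex position is therefore at most $(Cn\,m^{-(d+1)/(d-1)})^m$. Hence w.o.p. $|\mathcal S_k(0)|\le Cn^{(d-1)/(d+1)}$ for all $k$. The expected number of chains of length $m$ is at most $(Cn\,m^{-d})^m$, so w.o.p. there are at most $Cn^{1/d}$ fronts. ∎

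From now on $d=2$. Convex position alone then allows $n^{1/3}$ supported points on a front, which is the square of the true order. For $p\le q$, let
$$\tau(p,q)=\sup_\psi\ 2\int\sqrt{f(\psi)\,\psi_1'\psi_2'}\,dt,\qquad U(q)=\tau(0,q),$$
where $\psi$ ranges over coordinatewise nondecreasing Lipschitz curves from $p$ to $q$. The function $U$ is the limit of $h/\sqrt n$ [4], [5].

**Definition 1.** A level $a\in(0,U(1,1))$ is *exposed* if, for some weight $\alpha$ with positive entries, every minimizer of $\alpha\cdot q$ over $\{U\ge a\}$ lies in the open square.

For every positive density, all levels $a\le U(\frac12,\frac12)$ are exposed, as equal weights show. If $f=f_1f_2$ is positive, $C^2$ and log-concave, then all levels are exposed. Indeed, $U=2\sqrt{F_1F_2}$, where $F_i$ are the marginal distribution functions. Log-concavity gives $F_if_i'/f_i\le f_i-f_i(0)<f_i$, so $\log U$ is strictly concave. Each interior point of a level curve is then the unique minimizer for its normal direction.

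Our main result is the following.

**Theorem 1.** *Let $f\in C^2([0,1]^2)$ be a strictly positive density, let $0<a<U(1,1)$, and let $k=k_n$ satisfy $k/\sqrt n\to a$. There is a constant $C=C(f,a)$ such that the following hold for large $n$.*

*(i) W.o.p., $\ \sqrt n\,(\log n)^{-C}\le|\mathcal F_k|\le\sqrt n\,(\log n)^C$.*

*(ii) For every $r\ge0$,*
$$\mathbb E|\mathcal S_k(r)|\le(1+r)^2\,n^{1/6}\,e^{C(\log\log n)^2}.$$

*(iii) If $a$ is exposed, then w.o.p., for all $0\le r\le n^{1/6}$,*
$$|\mathcal S_k(r)|\ge(1+r)^2\,n^{1/6}\,(\log n)^{-C}.$$

At an exposed level, $\log|\mathcal S_k(0)|/\log n\to1/6$ in probability. Taking $r=\lfloor n^{1/6-\varepsilon}\rfloor$ in (ii) gives $|\mathcal S_k(r)|/|\mathcal F_k|\to0$ in probability, which is the wide margin described in Section I.

## IV. Properties of Pareto depth

### A. Conventions

Put $L=\sqrt n$, $M=\log^2n$ and $\mathbf 1=(1,1)$. Constants $c,C>0$ depend only on $f$ and $a$, and $n$ is always large. We write $A\lesssim B$ for $A\le M^CB$, and $\tilde O(B)$ for a quantity whose absolute value is $\lesssim B$. The symbol $\asymp$ denotes equality up to constant factors.

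Extend $\varphi=\log f$ to a $C^2$ function on $\mathbb R^2$ that is bounded together with its first two derivatives. Until Section VI-C, the sample is replaced by a Poisson process $Z$ of intensity $nf$ on $[-1,2]^2$. The sets $\mathcal F_k$ and $\mathcal S_k(r)$ use only the points in the unit square.

Let $\ell(p,q)$ be the length of a longest chain in $(p_1,q_1]\times(p_2,q_2]$, so that $h(q)=\ell(0,q)$. An *optimal path* is the polygonal line from $p$ to $q$ through such a chain. For $p\le z\le q$ we have $\ell(p,q)\ge\ell(p,z)+\ell(z,q)$, with equality when $z$ lies on an optimal path.

The longest chain $N$ of a homogeneous Poisson process in a rectangle of mass $A$ satisfies
$$\mathbb P\big(|N-2\sqrt A|\ge s(1+A^{1/6})\big)\le Ce^{-cs},\qquad s>0.\tag{2}$$
See [7], [15], [16], or [17, Theorems 1.2 and 1.3]. For bounded $A$ it follows from the Poisson tail. Round corners to a fine grid and take a union bound. Then, in a rectangle of mass at most $n^C$, w.o.p. every subrectangle $[p,q]$ satisfies
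$$|\ell(p,q)-2\sqrt A|\le M(1+A^{1/6}),\tag{3}$$
where $A$ is the mass of the subrectangle. We also use the inequality
$$\sqrt{st}+\sqrt{(1-s)(1-t)}\le1-\tfrac14(s-t)^2,\qquad s,t\in[0,1].\tag{4}$$

Since $U(q)\le C\sqrt{q_1q_2}$, we may fix $\delta_0>0$ with $\{U\ge a/2\}\subset(2\delta_0,1]^2$. Let $K=[\delta_0,1]^2$.

### B. Straightening the density

Increasing changes of the two coordinates preserve chains. We use coordinates given by increasing solutions of the Euler–Lagrange equations for $\tau$ (compare [4]):
$$\psi_i''=-\partial_i\varphi(\psi)\,(\psi_i')^2,\qquad i=1,2.\tag{5}$$
Let $\Psi(s,t)=(\psi_1(s),\psi_2(t))$. In these coordinates the density is $g(s,t)=f(\Psi(s,t))\psi_1'(s)\psi_2'(t)$, and
$$\partial_s\log g=\psi_1'(s)\big[\partial_1\varphi(\Psi(s,t))-\partial_1\varphi(\Psi(s,s))\big].$$
The same holds for $\partial_t$ with the roles exchanged. Thus $g$ is a constant $g_0$ on the diagonal, and
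$$|\log(g(s,t)/g_0)|\le C\,\sup\psi_1'\,\sup\psi_2'\,(s-t)^2.\tag{6}$$

**Lemma 1.** *For every nondegenerate rectangle $[p,q]\subset[0,1]^2$, there is a solution of (5) on $[0,1]$ from $p$ to $q$ with $\psi_i'\asymp q_i-p_i$ and $g_0=\tau(p,q)^2/4$. Moreover, for each $p\in K$ there is $\xi_p\in[c,C]^2$ such that*
$$U(q)\ge U(p)+\xi_p\cdot(q-p)-C|q-p|^2,\qquad q\in[0,1]^2.\tag{7}$$

*Proof.* Parametrize curves by $\psi_1+\psi_2$. The integrand defining $\tau$ is concave in $\psi'$, so the functional is upper semicontinuous and a maximizer exists by Arzelà–Ascoli. For this maximizer let $d\mu=\sqrt{f(\psi)\psi_1'\psi_2'}\,dt$.

Replace $\psi_1$ by $\psi_1+\varepsilon\omega(\psi_1)$, where $\omega$ is smooth and vanishes at $p_1$ and $q_1$. Differentiating in $\varepsilon$ gives
$$\int\big[\omega'(\psi_1)+\partial_1\varphi(\psi)\,\omega(\psi_1)\big]\,d\mu=0.$$
The image $\mu_1$ of $\mu$ under $\psi_1$ therefore satisfies $\int\omega'\,d\mu_1=-\int\omega b\,d\mu_1$ for some $b$ with $|b|\le C$. Integration by parts shows that $\mu_1$ has a density $m$ on $[p_1,q_1]$ with $m'=bm$. The same argument applies to $\psi_2$.

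Reparametrize the curve by normalized $\mu$-measure. Then $\psi_1'$ is a constant multiple of $1/m(\psi_1)$, and $b=\partial_1\varphi$ along the curve. This gives (5) and the bounds on $\psi_i'$. The value of the curve is $2\sqrt{g_0}$.

For (7), take the solution from $0$ to $p$ and continue it slightly beyond time $1$. By (6), the image under $\Psi$ of the segment from $0$ to $(s,t)$ shows that
$$U(\Psi(s,t))\ge U(p)\sqrt{st}\,\big(1-C(s-t)^2\big).$$
Expanding at $(1,1)$ gives (7) near $p$, with $\xi_{p,i}=U(p)/(2\psi_i'(1))$. Increasing $C$ covers all other $q$. ∎

By (7), $U$ is Lipschitz on $K$ and increases there at rate at least $c$ in each coordinate.

A *frame* consists of a point $p_0\in[0,1]^2$, a direction $\xi$ in a fixed compact subset of the open positive quadrant, and a number $T\in[L^{1/2},L]$. We set $W=T^{2/3}$. Solve (5) on $[-c,c]$ with
$$\psi(0)=p_0,\qquad g_0=1,\qquad\xi_1\psi_1'(0)=\xi_2\psi_2'(0),$$
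and extend each $\psi_i$ affinely to $\mathbb R$. The point with *frame coordinates* $(x,y)$ is $\Psi(\kappa x/L,\kappa y/L)$, where $\kappa=1+C/W$. In these coordinates write
$$\langle u,v\rangle=(u+v,\,u-v),\qquad D=\{\langle u,v\rangle:|u|\le T/M,\ |v|\le10W\}.$$

Since $W^2/L^2\le1/W$, (6) lets us choose $\kappa$ so that $Z$ has intensity between $1$ and $1+C/W$ on $D$. Using one marked Poisson process, construct homogeneous processes $Z^-\subset Z^+$ on $\mathbb R^2$ with these two intensities, such that $Z^-\subset Z\subset Z^+$ on $D$. Denote their chain lengths by $\ell^\pm$.

**Lemma 2.** *In any given frame, w.o.p. the following hold for all $z$ and $q=z+\langle u,v\rangle$ in $D$ with $u>0$ and $|v|\le u$.*

*(a) $\ell^+(z,q)\le2u-v^2/u+CM(1+u^{1/3})$.*

*(b) $\ell^+(z,q)\le\ell^-(z,q)+CM(1+u/W)$.*

*(c) If $z,q\in\frac12D$, $u\ge1$ and $|v|\le u/2$, then*
$$\ell(z,q)\ge\ell^-(z,q)\ge2u-2v^2/u-CMu^{1/3}.$$

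*Proof.* The rectangle $[z,q]$ has area $u^2-v^2$, and $u/W\le u^{1/3}$. So (3) gives (a) and the second inequality in (c).

By (3) and (4), an optimal $Z^-$-path in (c) stays within $CM^{1/2}u^{2/3}=o(W)$ of the segment from $z$ to $q$. It therefore lies in $D$, which gives the first inequality.

For (b), condition on $Z^+$. W.o.p. the rectangles in question cut out only polynomially many subsets of $Z^+$. Fix a longest chain in each. The process $Z^-$ is obtained by deleting each point independently with probability at most $C/W$. By a Chernoff bound, w.o.p. each chosen chain loses at most $M+C\ell^+/W$ points. Now use (a). ∎

### C. Location and size of the fronts

**Lemma 3.** *W.o.p., $|h-LU|\lesssim L^{1/3}$ on $K$.*

*Proof.* By monotonicity of $h$ and the Lipschitz bound on $U$, it suffices to treat points $p$ of the grid $n^{-1}\mathbb Z^2$.

For the lower bound, cut the curve of Lemma 1 from $0$ to $p$ into $CM$ equal pieces. Each lies in $\frac12D$, on the axis $v=0$ of a frame with $T=L$. Summing Lemma 2(c) gives $h(p)\ge LU(p)-CM^2L^{1/3}$.

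For the upper bound, first consider a grid rectangle $[z,q]$ of area at most a small constant $\delta$. The coordinates of Lemma 1 turn it into the unit square, with intensity $A\exp(O(\delta(s-t)^2))$, where $2\sqrt A=L\tau(z,q)$. For dyadic $w\ge L^{-1/3}$, the process on the band $|s-t|\le2w$ is contained in a homogeneous process of intensity $A(1+C\delta w^2)$.

Suppose the largest value of $|s-t|$ on a chain lies in $(w,2w]$. Split the chain at a point attaining this value. By (3) and (4), its length is at most
$$2\sqrt{A(1+C\delta w^2)}\,(1-w^2/4)+CML^{1/3}\le2\sqrt A+CML^{1/3},$$
provided $\delta$ is small. Chains within $|s-t|\le2L^{-1/3}$ obey the same final bound directly by (3). Thus w.o.p. $\ell(z,q)\le L\tau(z,q)+CML^{1/3}$ for all these rectangles.

Now cut an optimal path to $p$ along $O(1/\delta)$ vertical grid lines at most $\delta$ apart, and round the cut points down to the grid. W.o.p. each grid row contains at most $M$ points, so rounding costs $O(M)$. Summing and using the superadditivity of $\tau$ finishes the proof. ∎

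It follows that, for a suitable $C_0$, w.o.p. $\mathcal F_k$ lies in the deterministic band
$$\mathcal B=\{q\in[0,1]^2:|LU(q)-k|\le M^{C_0}L^{1/3}\}.$$
The curve $\{U=k/L\}$ joins the top side of the square to the right side. It stays away from the corners and has slopes in $[-C,-c]$. The band lies within $\tilde O(L^{-2/3})$ of this curve.

**Lemma 4.** *W.o.p., for all $q\in K$ and $i=1,2$,*
$$h(q)\le h(q-\mathbf 1/L)+2M^2,\qquad h(q+M^3e_i/L)>h(q).$$

*Proof.* Let $q$ be a grid point. The density $f(x,y)f(q)/(f(x,q_2)f(q_1,y))$ is obtained from $f$ by bi-Lipschitz changes of the two coordinates. It equals $1+O(|q_1-x||q_2-y|)$. We work in these coordinates.

On an optimal path to $q$, choose $z_j$ with $\ell(z_j,q)=j$, and write $q-z_j=(x_j,y_j)$. Let $j$ be dyadic with $M^2\le j\le\delta L$, where $\delta$ is small. Comparison with homogeneous processes and (3) give $nx_jy_j\asymp j^2$.

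The density is therefore $1+O(j^2/n)$ on a deterministic region containing $[z_{2j},q]$. Compare with homogeneous processes again on this region. Each of $[z_{2j},q]$, $[z_{2j},z_j]$ and $[z_j,q]$ has longest chain
$$2L\sqrt{\text{area}}+O(j\varepsilon_j),\qquad\varepsilon_j=j^2/n+Mj^{-2/3}.$$
Put $s=x_j/x_{2j}$ and $t=y_j/y_{2j}$. Both $\sqrt{st}$ and $\sqrt{(1-s)(1-t)}$ equal $\frac12+O(\varepsilon_j)$. By (4), both $s$ and $t$ equal $\frac12+O(\sqrt{\varepsilon_j})$.

These errors are small and have bounded sum over dyadic $j$. At the largest $j$ we have $x_jy_j\ge c$, and hence $x_j,y_j\ge c$. So $x_j,y_j\ge cj/L$ throughout the range.

Take the smallest $j$, and round an arbitrary $q\in K$ up to the grid. We obtain $z\le q-cM^2\mathbf 1/L$ with $h(z)\ge h(q)-2M^2$. This proves the first claim. The rectangle $[z,q+M^3e_i/L]$ has mass at least $cM^5$. By (3) it contains a chain longer than $2M^2$, which proves the second. ∎

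*Proof of Theorem 1(i).* The boundary of $\{h\ge k\}$ is a staircase whose lower corners are the points of $\mathcal F_k$. Immediately below a horizontal step, or to the left of a vertical one, $h$ is constantly $k-1$. By Lemma 4,
$$\text{every step has length at most }M^3/L.\tag{8}$$
The staircase has length at least $c$, so $|\mathcal F_k|\gtrsim L$.

W.o.p. every cell of the grid $L^{-1}\mathbb Z^2$ contains at most $M$ points. For $\rho\ge1$, an antichain in a square of side $\rho/L$ meets $O(\rho)$ cells, so
$$\text{such a square contains }O(M\rho)\text{ points of }\mathcal F_k.\tag{9}$$
Taking $\rho=L$ gives the upper bound. ∎

### D. Position determines the weight

**Lemma 5.** *Assume the conclusion of Lemma 3. Let $r\le L^{1/3}$ and $\rho\le L^{2/3}$, and let $\alpha$ be a weight for $p\in\mathcal S_k(r)$. Suppose that $p_0\in\mathcal B$, that $|p-p_0|\le\rho/L$, and that both points are at distance at least $\rho/L$ from the boundary of the square. Then the angle between $\alpha$ and $\xi_{p_0}$ is $\lesssim L^{1/3}/\rho$.*

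*Proof.* Let $q$ be a point of the square near $p$. By (1), Lemma 3 and the Lipschitz bound on $U$,
$$\alpha\cdot(q-p)\lesssim L^{-2/3}\quad\Longrightarrow\quad U(q)-k/L\lesssim L^{-2/3}.\tag{10}$$
Let $\nu$ be a unit vector orthogonal to $\alpha$. Apply (10) and (7) to $q=p\pm\rho\nu/L$. This gives $|\xi_p\cdot\nu|\lesssim L^{1/3}/\rho$, which is the claim when $p_0=p$.

In general, (7) gives $\xi_p\cdot(p_0-p)\lesssim L^{-2/3}$. By the case just proved, also $\alpha\cdot(p_0-p)\lesssim L^{-2/3}$. So (10) applies to $p_0\pm\rho\nu/L$, and we conclude from (7) at $p_0$. ∎

## V. Counting supported points in one frame

### A. A single scale

**Lemma 6.** *Let $\beta\ge M$, $\eta\ge1$ and $\beta^4\le H\le n$. For a Poisson process of unit intensity, let $G(z,x)$ be the longest chain length from $(z,0)$ to $(x,H)$. Let $E(H,\beta,\eta)$ be the event that, for some $|z|\le\beta H^{2/3}$,*
$$G(z,H+s)-G(z,H)\le s+\eta\qquad\text{for all }|s|\le H^{2/3}.$$
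*Then $\mathbb P(E(H,\beta,\eta))\le C\beta^2\eta^2H^{-2/3}$.*

*Proof.* Put $\theta=4\beta H^{-1/3}$, which is $o(1)$. Independently of the planar process, take a stationary M/M/1 queue with arrival rate $1-\theta$ and service rate $1+\theta$, with time running from right to left. Let $\nu_+$ and $\nu_-$ be the counting functions of its potential services and its departures. By Burke's theorem, $\nu_-$ is Poisson with rate $1-\theta$. Define
$$N_\pm(x)=\max_{w\le x}\,[\nu_\pm(w)+G(w,x)].$$
These are two Hammersley processes at time $H$, driven by the same points [18]. Theorem 1 of [13], after reflection, states that the increments of $(N_-,N_+)$ have the same joint law as those of $(\nu_-,\nu_+)$. Past departures of a queue are independent of its future potential services. Hence
$$N_-(H+s)-N_-(H)\quad\text{and}\quad N_+(H)-N_+(H-s),\qquad s\ge0,\tag{11}$$
are independent Poisson processes of rates $1-\theta$ and $1+\theta$.

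We next locate the maximizers. Let $\lambda=1\pm\theta$ and $|x-H|\le H^{2/3}$. The function $\lambda w+2\sqrt{H(x-w)}$ is largest at $w^*=x-H/\lambda^2$. At distance $\Delta$ from $w^*$ it is smaller by at least $c\min(\Delta^2/H,\Delta)$.

By (2), Poisson tail bounds and a union bound over a grid, w.o.p. the random error in comparing $w$ with $w^*$ is at most
$$C\log^2(n+\Delta)\,\big(\sqrt\Delta+H^{1/3}\big)$$
for all $x$ and $w$. So every maximizer has $\Delta\le MH^{2/3}$. In particular, the maximizers for $N_+$ exceed $\beta H^{2/3}$, and those for $N_-$ are less than $-\beta H^{2/3}$.

For $z\le w\le x\le x'$, exchanging the tails of two crossing optimal paths gives
$$G(z,x')-G(z,x)\le G(w,x')-G(w,x).$$
Use this with a maximizer for $N_+(x)$, and with the roles of $z$ and $w$ exchanged for a maximizer for $N_-(x')$. W.o.p., for all $|z|\le\beta H^{2/3}$ and all $x\le x'$ within $H^{2/3}$ of $H$,
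$$N_-(x')-N_-(x)\le G(z,x')-G(z,x)\le N_+(x')-N_+(x).$$
On $E(H,\beta,\eta)$, both of the processes
$$\eta+s-[N_-(H+s)-N_-(H)],\qquad\eta-s+[N_+(H)-N_+(H-s)]$$
then stay nonnegative up to time $R=H^{2/3}$.

Let $Y_s$ be either process. The Poisson moment generating function shows that $\exp(-4\theta Y_s-\chi s)$ is a martingale for some $\chi=(4+o(1))\theta^2$. In particular $\chi R\ge1$. Stop when $Y$ becomes negative or at time $R$, whichever is earlier. At that time $Y\ge-1$, so
$$e^{-4\theta\eta}\le e^{4\theta}\Big(1-\tfrac12\,\mathbb P(Y\ge0\text{ on }[0,R])\Big).$$
Each process therefore stays nonnegative with probability at most $C\theta\eta$. The independence in (11) completes the proof. ∎

### B. Optimal paths to a peak

Call a frame *admissible* if $p_0\in K$ and the box $\{|u|,|v|\le3W\}$ lies in the unit square. An *$r$-peak* of an admissible frame is a point of $\mathcal S_k(r)$ that lies in $\{|u|,|v|\le W\}$ and has a weight within angle $T^{-1/3}$ of $\xi$.

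We work in frame coordinates. For a large constant $b$, put
$$t_-=M^b(1+r)^3,\qquad t_+=T/M^b.$$

**Lemma 7.** *Assume the conclusions of Lemma 2, and let $t_-\le t_+$. Let $p$ be an $r$-peak, and write the points of an optimal path to $p$ as $z_u=p-\langle u,v_u\rangle$. If $b$ is large enough, the following hold, with implied constants independent of $b$.*

*(a) For $u\le10t_+$ and $|v|\le\min(u,W)$,*
$$h(p-\langle u,v\rangle)\le k-2u+CM\big(1+r+u^{1/3}+|v|T^{-1/3}\big).$$

*(b) For $u\le10t_+$, we have $|v_u|\lesssim\max(u,(1+r)^3)^{2/3}$ and $|v_u|<W$.*

*(c) If $t_-/4\le t\le5t_+$, $|u|\le t$, $|v|\le t^{2/3}$ and $q=p-\langle u,v\rangle$, then*
$$h(q)\ge h(z_{2t})+\ell^-(z_{2t},q)\ge k-2u-\tilde O(t^{1/3}).$$

*Proof.* (a) Express the weighted sum for $p$ in frame coordinates. On $\{|u|,|v|\le3W\}$, the ratio of its two partial derivatives is
$$1+O(T^{-1/3}+W/L)=1+O(T^{-1/3}).\tag{12}$$
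Put $u_1=1+C|v|T^{-1/3}$. The weighted sum is smaller at $p-\langle u_1,v\rangle$ than at $p$, so $h<k+r$ there by (1). If $u\ge u_1+1$, the claim follows from Lemma 2(c) and superadditivity. Otherwise $|v|\le u$ forces $u\le3$, and the claim follows from monotonicity.

(b) Follow the path backwards from $p$. As long as $|v_u|$ has not exceeded $W$, the path is in $D$, so Lemma 2(a) gives
$$k-h(z_u)\le2u-v_u^2/u+CM(1+u^{1/3}).$$
Together with (a), this yields
$$v_u^2/u\le CM\big(1+r+u^{1/3}+|v_u|T^{-1/3}\big).$$
Since $uT^{-1/3}\le u^{2/3}$, the first bound in (b) follows. For large $b$ that bound is less than $W$, so by continuity $|v_u|$ never reaches $W$.

(c) We have $h(z_{2t})\ge k-4t-CMt^{1/3}$ by the first display in the proof of (b). Also $q-z_{2t}=\langle2t-u,\tilde O(t^{2/3})\rangle$. Lemma 2(c) applies for large $b$ and gives both inequalities. ∎

### C. Combining the scales

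**Proposition 2.** *In any admissible frame, the expected number of $r$-peaks is at most $(1+r)^2e^{C(\log\log n)^2}$.*

*Proof.* Divide the box $\{|u|,|v|\le W\}$ into $O(W)$ columns $\{|v-i|\le\frac12\}$, $i\in\mathbb Z$. An antichain within a column has diameter at most $2$, so w.o.p. each column contains $O(M)$ peaks.

Let $A_i$ be the event that the conclusions of Lemma 2 hold and column $i$ contains an $r$-peak. It suffices to show that
$$\mathbb P(A_i)\le(1+r)^2\,W^{-1}e^{C(\log\log n)^2}.\tag{13}$$
This is trivial if $t_->t_+$, so assume $t_-\le t_+$.

*Step 1: scales.* Define
$$t_0=t_-,\qquad t_j=\min\big(t_{j-1}^{3/2},\ (t_{j-1}T)^{1/2}\big),$$
and let $J$ be the last index with $t_J\le t_+$. At first $\log t_j$ grows by a factor $3/2$ at each step, and afterwards $\log(T/t_j)$ halves. Hence $J=O(\log\log n)$ and $t_J\ge T/M^{2b}$. For $1\le j\le J$,
$$\frac{t_j}{t_{j-1}}\ge M^{b/2},\qquad t_j^{2/3}\le t_{j-1},\qquad\frac{t_j}{W}\le t_j^{2/3}T^{-1/3}\le t_{j-1}^{1/3}.\tag{14}$$

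*Step 2: disjoint strips.* Let $o(y)=(y+2i,y)$ be the point at height $y$ on the axis of the column. Let $\mathcal G_y$ be the filtration generated by the marked Poisson process up to height $y$. Then
$$\sigma_j=\min\big(T,\ \inf\{y:h(o(y))\ge k-2t_j\}\big)$$
are stopping times, with $\sigma_J\le\dots\le\sigma_0$.

Suppose $A_i$ occurs, and let $p$ be a peak in the column. By Lemma 7(a) and (c),
$$h(o(p_2-s))=k-2s+\tilde O(s^{1/3}),\qquad t_0/2\le s\le2t_J.$$
It follows that $p_2-\sigma_j=t_j+\tilde O(t_j^{1/3})$.

For $j\ge1$, put $H_j=t_j-2t_{j-1}$ and $o_j=o(\sigma_j+H_j)$. By (14), for large $b$,
$$o_j=p-\langle u,O(1)\rangle\quad\text{with }u=(2+o(1))t_{j-1},\qquad\text{and}\qquad\sigma_j+H_j\le\sigma_{j-1}.\tag{15}$$

*Step 3: a rare event in each strip.* Let $z$ be the point at height $\sigma_j$ on an optimal path to $p$. Lemma 7(b) gives $|z-o(\sigma_j)|\lesssim t_j^{2/3}$.

Follow this path from $z$ to $z_{6t_{j-1}}$, and then follow an optimal $Z^-$-path to $o_j$. The resulting chain lies in $Z^+$. Lemma 7(c) with $t=3t_{j-1}$ therefore gives
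$$\ell^+(z,o_j)\ge k-h(z)-2u-\tilde O(t_{j-1}^{1/3}).$$
By Lemma 2(b) and (14), the same bound holds for $\ell^-(z,o_j)$.

In the other direction, let $|s|\le H_j^{2/3}$ and
$$q=o_j+(s,0)=p-\langle u-s/2,\ O(1)-s/2\rangle.$$
Lemma 2(c), Lemma 7(a) and (14) give
$$h(z)+\ell^-(z,q)\le h(q)\le k-2u+s+\tilde O(t_{j-1}^{1/3}).$$
Subtracting the two estimates,
$$\ell^-(z,o_j+(s,0))-\ell^-(z,o_j)\le s+\tilde O(t_{j-1}^{1/3}).$$

Let $E_j$ be the event that $Z^-$, viewed from the origin $o(\sigma_j)$, satisfies $E(H_j,\beta,\beta t_{j-1}^{1/3})$. We have shown that $A_i\subset E_j$ for some $\beta=M^C$ with $C$ independent of $b$. Fix $b$ so large that also $H_j\ge\beta^4$.

*Step 4: multiplying the probabilities.* Given $\sigma_j$, the event $E_j$ depends only on the points with heights in $(\sigma_j,\sigma_j+H_j]$. The strong Markov property and Lemma 6 give
$$\mathbb P(E_j\mid\mathcal G_{\sigma_j})\le M^C(t_{j-1}/t_j)^{2/3}.$$
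The event $E_j\cap\{\sigma_j+H_j\le\sigma_{j-1}\}$ belongs to $\mathcal G_{\sigma_{j-1}}$, and it contains $A_i$ by (15). Conditioning successively on $\mathcal G_{\sigma_1},\dots,\mathcal G_{\sigma_J}$, we obtain
$$\mathbb P(A_i)\le M^{CJ}(t_0/t_J)^{2/3}\le M^{CJ+2b}(1+r)^2/W.$$
This is (13). ∎

## VI. Proof of the main theorem

### A. Upper bound

For $r>L^{1/3}$, part (ii) follows from part (i). Let $r\le L^{1/3}$. We construct a deterministic family of $\lesssim L^{1/3}$ admissible frames whose $r$-peaks, w.o.p., include all but $\lesssim L^{1/3}$ points of $\mathcal S_k(r)$.

Let $\rho$ range over the numbers $2^{-i}L^{2/3}$, $i\ge0$, that are at least $M^{C_1}L^{1/3}$, where $C_1$ is large. Let $\mathcal B_\rho$ be the part of $\mathcal B$ whose distance from the boundary of the square lies in $[M\rho/L,2M\rho/L)$. For $\rho=L^{2/3}$, omit the upper limit on the distance. The part of $\mathcal B$ not covered lies in two squares of side $\tilde O(L^{-2/3})$. By (9), it contains $\lesssim L^{1/3}$ points of $\mathcal F_k$.

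Cover $\mathcal B_\rho$ by discs of radius $c\rho/L$ with centers in $\mathcal B_\rho$. This takes $O(L^{1/3})$ discs when $\rho=L^{2/3}$, and $\lesssim1$ discs otherwise.

Consider a disc with center $p_0$. By Lemma 5, the weights of its points in $\mathcal S_k(r)$ are within angle $\lesssim L^{1/3}/\rho$ of $\xi_{p_0}$. This angle is $o(1)$ for large $C_1$. Set $T=\rho^{3/2}$, and choose directions $\xi$ at spacing $T^{-1/3}$ across this angular range. There are $\lesssim L^{1/3}\rho^{-1/2}$ of them. The frames $(p_0,\xi,T)$ are admissible, and every point of $\mathcal S_k(r)$ in the disc is an $r$-peak of one of them.

The scale $\rho=L^{2/3}$ contributes $\lesssim L^{1/3}$ frames. All other scales together contribute $\lesssim L^{1/6}$. Since $L^{1/3}=n^{1/6}$, Proposition 2 gives (ii). Here and above, exceptional events contribute $o(1)$ to expectations by the Cauchy–Schwarz inequality.

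### B. Lower bound

Let $\alpha^0$ be a weight as in Definition 1, and assume the conclusions of Lemmas 3 and 4. For a weight $\alpha$, let $p_\alpha$ minimize $\alpha\cdot q$ over $\mathcal F_k$, and hence over $\{h\ge k\}$.

There is an arc of weights around $\alpha^0$, of length $c$, on which $p_\alpha$ stays at distance at least $c$ from the boundary. Otherwise, Lemma 3, the strict monotonicity of $U$ and compactness would produce a minimizer of $\alpha^0\cdot q$ over $\{U\ge a\}$ on the boundary.

Choose weights in this arc at spacing $M^CL^{-1/3}$, with $C$ large. By Lemma 5 with $\rho=L^{2/3}$, their minimizers are at mutual distance more than $L^{-1/3}$. We have thus found $\gtrsim L^{1/3}$ separated supported points. This proves (iii) whenever $r$ is at most a fixed power of $M$.

For larger $r\le L^{1/3}$, let $p$ be one of these points and $\alpha$ its weight. Then $p$ is a $0$-peak of a frame with $T=L$. The frame can be taken from a fixed net of polynomial size, so we may assume the conclusions of Lemma 2 in it.

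Put $t=r^3/M^{C_2}$ with $C_2\ge b$ large. We may assume that $r$ exceeds a large power of $M$, so that $t$ does too and $M^b\le t\le L/M^b$. By Lemma 7(c), there is $0<u_*\lesssim t^{1/3}$ such that
$$h(q_v)\ge k,\qquad q_v=p+\langle u_*,v\rangle,\qquad|v|\le t^{2/3}.$$
By (12), the weighted sum at $q_v$ differs from that at $p$ by $\tilde O(t^{1/3}/L)$.

Move back from $q_v$ with $v$ fixed. By (1), we meet the staircase bounding $\{h\ge k\}$ within frame distance $\tilde O(t^{1/3})$. By (8), there is a point $p'\in\mathcal F_k$ with $p'\le q_v$ within frame distance $O(M^3)$ of this crossing. Varying $v$ gives $\gtrsim t^{2/3}$ distinct points $p'\in\mathcal F_k$. In the original coordinates they satisfy
$$\alpha\cdot(p'-p)\lesssim t^{1/3}/L.$$

We claim that each $p'$ belongs to $\mathcal S_k(r)$. Let $\alpha\cdot q<\alpha\cdot p'$. We may assume $q\in[2\delta_0,1]^2$, since $h<k$ elsewhere in the square. Moving $q$ by $\tilde O(t^{1/3}/L)$ in the direction $-\mathbf 1$ makes its weighted sum smaller than $\alpha\cdot p$, and $h<k$ there. Iterating the first inequality of Lemma 4 gives
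$$h(q)<k+\tilde O(t^{1/3})\le k+r$$
when $C_2$ is large. This proves the claim by (1).

The points $p'$ lie within $o(L^{-1/3})$ of $p$, so different choices of $p$ give disjoint sets. Therefore
$$|\mathcal S_k(r)|\gtrsim L^{1/3}t^{2/3}\gtrsim n^{1/6}r^2.$$

### C. Fixed sample size

The i.i.d. sample is the Poisson sample conditioned to have $n$ points in the unit square. This event has probability of order $n^{-1/2}$, so all statements that hold w.o.p. transfer. This covers (i), (iii), and (ii) for $r>L^{1/3}$.

For $r\le L^{1/3}$, choose a small corner square $Q=[1-c,1]^2$ on which $U>a+c$, and put $\pi=\int_Qf$. Deleting the points in $Q$ changes no other depth. By Lemma 3, in both models it leaves $\mathcal S_k(r)$ unchanged w.o.p. On configurations with $j$ points outside $Q$, the i.i.d. law has density
$$\frac{\mathbb P(\mathrm{Poisson}(n\pi)=n-j)}{\mathbb P(\mathrm{Poisson}(n)=n)}\le C$$
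with respect to the Poisson law. So (ii) transfers as well, and Theorem 1 is proved. ∎

## VII. Conclusions

For two criteria and any positive $C^2$ density, a Pareto front at an exposed level has $n^{1/2+o(1)}$ points, of which $n^{1/6+o(1)}$ are supported. This includes every level for the $C^2$ separable log-concave densities covered by [1]. Macroscopic convexity therefore does not allow weighted sums to recover the individual fronts. To reach a typical point of a deep front, any weighted sum must first return items from $n^{1/6-o(1)}$ deeper fronts.

We have determined the exponents but not the leading constants. In three or more dimensions, Proposition 1 shows that the supported fraction still vanishes, and its exact exponent remains open.

## References

[1] K.-J. Hsiao, J. Calder, and A. O. Hero, "Pareto-depth for multiple-query image retrieval," arXiv:1402.5176, 2014.

[2] K.-J. Hsiao, K. S. Xu, J. Calder, and A. O. Hero, "Multi-criteria anomaly detection using Pareto depth analysis," *Adv. Neural Inf. Process. Syst.*, vol. 25, 2012.

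[3] K.-J. Hsiao, K. S. Xu, J. Calder, and A. O. Hero, "Multi-criteria similarity-based anomaly detection using Pareto depth analysis," arXiv:1508.04887, 2015.

[4] J.-D. Deuschel and O. Zeitouni, "Limiting curves for i.i.d. records," *Ann. Probab.*, vol. 23, 1995.

[5] J. Calder, S. Esedoğlu, and A. O. Hero, "A Hamilton–Jacobi equation for the continuum limit of non-dominated sorting," *SIAM J. Math. Anal.*, vol. 46, 2014.

[6] B. Cook and J. Calder, "Rates of convergence for the continuum limit of nondominated sorting," arXiv:2006.05953, 2020.

[7] J. Baik, P. Deift, and K. Johansson, "On the distribution of the length of the longest increasing subsequence of random permutations," *J. Amer. Math. Soc.*, vol. 12, 1999.

[8] K. Johansson, "Transversal fluctuations for increasing subsequences on the plane," *Probab. Theory Related Fields*, vol. 116, 2000.

[9] M. Prähofer and H. Spohn, "Scale invariance of the PNG droplet and the Airy process," *J. Stat. Phys.*, vol. 108, 2002.

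[10] P. Groeneboom, "Vertices of the least concave majorant of Brownian motion with parabolic drift," arXiv:1011.0028, 2010.

[11] E. Cator and L. P. R. Pimentel, "On the local fluctuations of last-passage percolation models," arXiv:1311.1349, 2013.

[12] M. Balázs, O. Busani, and T. Seppäläinen, "Non-existence of bi-infinite geodesics in the exponential corner growth model," arXiv:1909.06883, 2019.

[13] P. A. Ferrari and J. B. Martin, "Multiclass Hammersley–Aldous–Diaconis process and multiclass-customer queues," arXiv:0707.4202, 2007.

[14] I. Bárány, "A note on Sylvester's four-point problem," *Studia Sci. Math. Hungar.*, vol. 38, 2001.

[15] M. Löwe and F. Merkl, "Moderate deviations for longest increasing subsequences: the upper tail," *Comm. Pure Appl. Math.*, vol. 54, 2001.

[16] M. Löwe, F. Merkl, and S. Rolles, "Moderate deviations for longest increasing subsequences: the lower tail," *J. Theoret. Probab.*, vol. 15, 2002.

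[17] R. Basu, V. Sidoravicius, and A. Sly, "Last passage percolation with a defect line and the solution of the slow bond problem," arXiv:1408.3464, 2014.

[18] D. Aldous and P. Diaconis, "Hammersley's interacting particle process and longest increasing subsequences," *Probab. Theory Related Fields*, vol. 103, 1995.
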